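# A sharp threshold for accelerating the Mann algorithm by preset conjugate gradient parameters on angle-bounded mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Yuan inserted the conjugate gradient direction $d_{n+1}=(Tx_n-x_n)/\lambda+\beta_nd_n$ into the Mann algorithm. We determine when this improves the worst-case convergence exponent of the smallest residual. The parameters are nonnegative and fixed in advance, and $T$ is a nonexpansive self-mapping of a Hilbert space with a fixed point. Over all such mappings the exponent stays at $1/2$. When $I-T$ is angle-bounded with a known constant $a\ge1$, there is a sharp threshold. The best exponent is $1$ if all $\beta_n\le1$, and it is $1+\Theta(1/a)$ if the $\beta_n$ may reach any fixed number above $1$. The accelerated iterates converge weakly, and an anchored version converges strongly with the same residual rate. No objective function is needed, so the positive results apply to cyclic projections that have a fixed point, even when the sets do not intersect.

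**Keywords:** nonexpansive mapping; Mann algorithm; conjugate gradient direction; angle-bounded operator; Ritt condition; long steps

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We assume that its fixed point set $\operatorname{Fix}(T)$ is nonempty, and we write
$$G:=\tfrac12(I-T),\qquad F:=I-G,\qquad D:=\operatorname{dist}(x_0,\operatorname{Fix}(T)).$$

Following work of Sakurai and Iiduka [1] on the Halpern algorithm, Dong and Yuan [2] proposed the accelerated Mann algorithm
$$d_0=-Gx_0,\qquad d_{n+1}=-Gx_n+\beta_nd_n,\qquad x_{n+1}=x_n+s_nd_{n+1},\tag{1}$$
where $\beta_n\ge0$ and $s_n\in(0,2)$. In their notation $s_n=2(1-\mu\alpha_n)$; their parameter $\lambda$ cancels. They proved weak convergence under conditions that include $\sum\beta_n<\infty$, and they observed acceleration in experiments. No rate was given. We study the following question.

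**Problem 1.1** For which mappings and which parameters does (1) converge at a faster rate than the Mann algorithm?

The derivation in [2] treats $I-T$ as if it were a gradient. Angle-boundedness, a notion of Brézis and Browder [3] (see also [4]), measures how far that analogy holds. Put $\Delta(x,y):=\langle Gx-Gy,x-y\rangle$. For $1\le a<\infty$, let $\mathcal A_a$ be the class of nonexpansive mappings such that
$$\langle Gx-Gz,z-y\rangle\le a\,[\Delta(x,y)+\Delta(y,z)+\Delta(z,x)]\quad\text{for all }x,y,z.\tag{2}$$
The classical definition has only $a\Delta(x,y)$ on the right, so it implies (2). Let $\mathcal A_\infty$ be the class of all nonexpansive mappings.

Nonexpansive gradient steps and proximal mappings of convex functions lie in $\mathcal A_1$. Compositions of $m$ projections or proximal mappings lie in $\mathcal A_{m+2}$ (Proposition 5.1). The cycles of three or more projections have no variational characterization [5].

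For $b\in[0,\infty]$, let $p(a,b)$ be the supremum of the exponents $p$ with the following property: there are a constant $K$ and real sequences $s_n\in(0,2)$ and $0\le\beta_n\le b$ such that (1) satisfies
$$\min_{k\le n}\|x_k-Tx_k\|\le KDn^{-p}\qquad(n\ge1)$$
for every $H$, every $T\in\mathcal A_a$ with a fixed point, and every $x_0$. The case $b=0$ is the Mann algorithm.

**Theorem 1.1** *There is an absolute constant $c>0$ such that:*

1. *$p(\infty,b)=\frac12$ for every $b$;*
2. *$p(a,b)=1$ if $1\le a<\infty$ and $b\le1$;*
3. *$1+\dfrac ca\le p(a,b)\le1+\dfrac1{2a}$ if $1\le a<\infty$ and $b>1$.*

So algorithm (1) does accelerate, but only in a range of parameters far from that of [2]. Even $\beta_n\uparrow1$ does not suffice. In our schedule $\beta_n=0$, except during short bursts in which $\beta_n=b$.

On $\mathcal A_\infty$, Halpern's algorithm has residual $O(1/n)$ [6], and this is optimal among deterministic methods [7]. Faster rates under spectral restrictions are known for linear mappings [8, 9] and, locally, for smooth nonlinear ones [10, 11]. Part 3 is global and requires neither differentiability nor an error bound.

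The closest earlier work is acceleration by occasional long steps. It is due to Altschuler and Parrilo [12] and to Grimmer, Shu and Wang [13], and it was extended to proximal gradient descent in [14]. Those results have much better exponents than ours, but their proofs use the values of a convex objective. We borrow from them the idea of a recursive schedule. The nesting of damping steps and extrapolations also appears in the telescopic integrators of Gear and Kevrekidis [15]. In place of an objective function, our proof uses a self-improvement principle: a stable $O(1/n)$ bound for the iteration of $F$ implies an $O(n^{-1-\varepsilon})$ bound for (1).

Section 2 collects the tools. Section 3 proves the self-improvement principle, and Section 4 gives the strongly convergent version. Section 5 contains examples and the lower bounds.

## 2 Mathematical preliminaries

### 2.1 Unit steps and leaps

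Nonexpansiveness of $T$ is equivalent to $\Delta(x,y)\ge\|Gx-Gy\|^2$. Hence $G$ is 1-Lipschitz, and
$$\|Fx-Fy\|^2\le\|x-y\|^2-\Delta(x,y),\qquad\|GFx\|\le\|Gx\|.\tag{3}$$

A *unit step* is the map $x\mapsto Fx$. It is one iteration of (1) with $\beta_n=0$ and $s_n=1$. For an integer $h\ge2$, a *leap of length $h$* is a map
$$x\mapsto x'=x-\sum_kc_kG\xi_k,\qquad c_k\ge0,\quad\sum_kc_k=h,\quad\|\xi_k-x\|\le\|Gx\|,\tag{4}$$
where the sum is finite. A leap will serve as a cheap substitute for $F^h$.

**Lemma 2.1** *Let $1<b<\infty$. A leap of length $h$ can be performed by at most $2+\log_bh$ iterations of (1), with $\beta_n\in\{0,b\}$ and $s_n\in(0,1]$ depending only on $b$ and $h$. The intermediate iterates are the points $\xi_k$.*

*Proof* Let $\ell$ be the least integer with $B:=1+b+\dots+b^{\ell-1}\ge h$. Perform $\ell$ iterations with parameters $\beta=0,b,\dots,b$. Each direction is a nonnegative combination of the vectors $-G\xi_k$ with total weight at most $B$, and the last direction has total weight exactly $B$.

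Use the step size $1/(2\ell B)$ in the first $\ell-1$ iterations. They contribute a total weight $w<1/2$. By induction, every intermediate iterate satisfies $\|\xi_k-x\|\le\|Gx\|$ and $\|G\xi_k\|\le2\|Gx\|$. Use the step size $(h-w)/B$ in the last iteration. □

A *word* $U$ is a finite succession of unit steps and leaps. Its length $|U|$ is the sum of their lengths, a unit step having length one. We write $Ux$ for the result of running it from $x$. Define
$$E_U(x):=15\sum_{\text{leaps of }U}h^2\|Gy\|^2,$$
where $h$ is the length of the leap and $y$ is its starting point in the run from $x$. Define $E_U^\circ(x)$ by the same sum along the *reference run*, in which every leap is replaced by $F^h$.

### 2.2 Some lemmas

The next two facts are standard; see [16], and [17] for (ii).

**Lemma 2.2** (i) *If $Gy_k\to0$ and $\lim\|y_k-q\|$ exists for every $q\in\operatorname{Fix}(T)$, then $\{y_k\}$ converges weakly to a fixed point.*

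(ii) *For $t\in(0,1]$, the solution of $z_t=(1-t)Tz_t+tx_0$ satisfies $\|z_t-x_0\|\le D$. It converges in norm to $P_{\operatorname{Fix}(T)}x_0$ as $t\to0$.*

As in the classical error estimates for monotone evolution equations, the errors made by leaps add in squares.

**Lemma 2.3** *For every word $U$ and all $x,z\in H$,*
$$\|Ux-F^{|U|}z\|^2\le\|x-z\|^2+E_U(x)+E_U^\circ(z).\tag{5}$$

*Proof* By (3), it suffices to treat one leap. Put $z_i=F^iz$ and $\rho=2\|Gx\|+\|Gz\|$. Then
$$x'-F^hz=x-z-\frac1h\sum_k\sum_{i<h}c_k(G\xi_k-Gz_i).$$
We have $\|G\xi_k-Gz_i\|\le\rho$ and $\|(x-z)-(\xi_k-z_i)\|\le h\rho$. Since $G$ is monotone, $\langle G\xi_k-Gz_i,x-z\rangle\ge-h\rho^2$. Expanding the square gives
$$\|x'-F^hz\|^2\le\|x-z\|^2+3h^2\rho^2.$$
Finally, $\rho^2\le5(\|Gx\|^2+\|Gz\|^2)$. □

We say that $T$ satisfies the *Ritt condition with constant $\Lambda\ge1$* if
$$\|GF^nx\|^{1/2}\le\|Gz\|^{1/2}+\Bigl(\frac{\Lambda\|x-z\|}n\Bigr)^{1/2}\qquad(x,z\in H,\ n\ge1).\tag{6}$$
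For linear $T$ this is equivalent to the classical condition $\sup_nn\|F^n-F^{n+1}\|\le\Lambda$. The next lemma is a discrete, quantitative version of the regularizing effect of gradient-like flows; compare [4].

**Lemma 2.4** *Every $T\in\mathcal A_a$ with $a<\infty$ satisfies (6) with $\Lambda=1300a$.*

*Proof* Put $u_t=F^tx$, $g_t=Gu_t$, $r_t=\|g_t\|$ and $v_\tau=\|Gz\|+2\|x-z\|/\tau$. Comparison with the orbit of $z$ gives $\|u_t-u_{t+\tau}\|\le\tau v_\tau$ for all $t$. Set
$$W_\sigma(t)=\langle g_t,u_t-u_{t+\sigma}\rangle,\qquad\Delta_\sigma(t)=\Delta(u_t,u_{t+\sigma}).$$
By (3), $|W_\sigma(t)|\le\sigma r_0^2$ and $\sum_{t\ge0}\Delta_\sigma(t)\le\sigma^2r_0^2$. By (2),
$$\begin{aligned}W_\sigma(t)+W_\sigma(t+\sigma)-W_{2\sigma}(t)&=\Delta_\sigma(t)+\langle g_{t+\sigma}-g_t,u_t-u_{t+2\sigma}\rangle\\&\le2a[\Delta_\sigma(t)+\Delta_\sigma(t+\sigma)+\Delta_{2\sigma}(t)].\end{aligned}$$

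Let $w_\sigma=\sigma^{-1}\sum_{t<n}W_\sigma(t)$, and sum the last inequality over $t<n$. Shifting $t$ by $\sigma$ changes $\sum_{t<n}W_\sigma(t)$ by at most $2\sigma^2r_0^2$. Hence $w_\sigma-w_{2\sigma}\le7a\sigma r_0^2$. If $\tau$ is a power of two, it follows that $w_1\le w_\tau+7a\tau r_0^2$.

Now $w_1=\sum_{t<n}r_t^2\ge nr_n^2$, while $w_\tau\le v_\tau\sum_{t<n}r_t\le(w_1+nv_\tau^2)/2$. The same argument can be started at any time $s$, so
$$r_{s+n}^2\le v_\tau^2+\frac{14a\tau}n\,r_s^2.\tag{7}$$

Let $\varepsilon\in(0,1]$ and $B=\lceil112a/\varepsilon\rceil$. We claim that $r_{2B\tau}^2\le(1+\varepsilon)v_\tau^2$ for every power of two $\tau$. For $\tau=1$ this holds because $r_t\le v_1$ for all $t$. For the induction step, use (7) with $s=n=B\tau$, together with $r_{B\tau}^2\le2v_{\tau/2}^2\le8v_\tau^2$.

Given $n$, take the largest power of two with $2B\tau\le n$, or $\tau=1$ if there is none. Then $\tau>n/(4B)$, and therefore
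$$r_n\le(1+\varepsilon)\|Gz\|+X/\varepsilon,\qquad X:=1300a\|x-z\|/n.$$
Taking the infimum over $\varepsilon\in(0,1]$ gives $r_n\le(\|Gz\|^{1/2}+X^{1/2})^2$. □

## 3 The accelerated Mann algorithm

We now define the schedule and prove its convergence. Powers of a word denote repetition.

**Algorithm 3.1** Choose $b\in(1,\infty)$, an integer $M\ge2^{24}$ and $\delta\in(0,1]$. Let $U_0$ be one unit step. Given $U_0,\dots,U_j$ and an integer $m\ge M$, form the palindrome
$$V_{j,m}:=U_0^{mM^j}\,U_1^{mM^{j-1}}\cdots U_j^{m}\;U_j^{m}\cdots U_1^{mM^{j-1}}\,U_0^{mM^j}.$$
Put $S_j:=|V_{j,M}|/2$ and $h_j:=\lceil\delta S_j\rceil$. Let $U_{j+1}$ be $V_{j,M}$ followed by a leap of length $h_j$, or by a unit step if $h_j=1$.

Starting from $x_0$, run the *stages* $V_{j,2^jM}$ for $j=0,1,2,\dots$. Perform all leaps as in Lemma 2.1.

This is an instance of (1) with preset parameters $\beta_n\in\{0,b\}$ and $s_n\in(0,1]$. The first half of a palindrome absorbs the disturbance left by an earlier leap. The second half makes the residual small enough for the next leap.

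**Assumption 3.1** The mapping $T$ satisfies (6) with a constant $\Lambda\ge1$.

Below, $C$ denotes absolute constants, independent of $M$ until $M$ is fixed. Constants $C_b$ may also depend on $b$.

Write $A_j=|U_j|$. The construction gives $A_0=1$, $S_0=M$ and
$$A_{j+1}=2S_j+h_j,\qquad S_{j+1}=M(A_{j+1}+S_j)=M(3S_j+h_j).\tag{8}$$
Thus $2\le A_{j+1}/S_j\le3$ and $M\le S_j/A_j\le3M/2$. In particular,
$$2M\le A_{j+1}/A_j\le5M.\tag{9}$$

We measure progress by the following analogue of Peetre's $K$-functional:
$$\omega_t(x):=\inf_{z\in H}\Bigl(\|x-z\|^{1/2}+(t\|Gz\|/\Lambda)^{1/2}\Bigr)^2,\qquad t>0.$$
The definition and (3) give
$$\omega_t\le\omega_{t'}\le\frac{t'}t\omega_t\quad(t\le t'),\qquad\omega_t(Fx)\le\omega_t(x)\le\operatorname{dist}(x,\operatorname{Fix}(T)),\tag{10}$$
$$\omega_t(x)^{1/2}\le\omega_t(y)^{1/2}+\|x-y\|^{1/2}.\tag{11}$$
Assumption 3.1 gives
$$\omega_t(F^nx)\le\frac t\Lambda\|GF^nx\|\le\frac tn\,\omega_n(x).\tag{12}$$

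Put $\theta=10^{-4}$. Call a word $U$ *good* if $E_U(x)$ and $E_U^\circ(x)$ are at most $\theta^2\omega_{|U|}(x)^2$ for all $x$. Three lemmas lead to the conclusion that every $U_j$ is good.

**Lemma 3.1** *Let $U$ be good, with length $A$. For all $m\ge1$ and $x\in H$,*
$$\omega_A(U^mx)\le12\,m^{-3/4}\omega_{mA}(x),\tag{13}$$
$$E_{U^m}(x),\ E^\circ_{U^m}(x)\le720\,\theta^2\,\omega_A(x)^{1/2}\omega_{mA}(x)^{3/2}.\tag{14}$$

*Proof* Assume both statements for all positive integers below $m$.

We first prove (14). Put $u=\omega_A(x)$ and $v=\omega_{mA}(x)\ge u$. By (10) and the induction hypothesis,
$$\omega_A(U^kx)\le12\min\{k^{1/4}u,\ k^{-3/4}v\}\qquad(1\le k<m).$$
By (12), the same bound holds for $F^{kA}x$. If $u=0$, all these terms vanish. Otherwise split the sum at $R=v/u$:
$$\sum_{k<m}\omega_A(U^kx)^2\le u^2+144\bigl(R^{3/2}u^2+3R^{-1/2}v^2\bigr)\le720\,u^{1/2}v^{3/2}.$$
The reference run obeys the same estimate. Since $U$ is good, (14) follows.

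By (5) and (14), $\|U^ky-F^{kA}y\|\le38\theta\,\omega_{kA}(y)$ for all $y$ and $1\le k\le m$. Note that $(38\theta)^{1/2}<2^{-3/8}-2^{-1/2}$. Hence (10)–(12) yield
$$\omega_t(U^ky)\le2\omega_t(y)\quad(t\ge kA),\qquad\omega_{kA/2}(U^ky)\le2^{-3/4}\omega_{kA}(y).\tag{15}$$

Let $i$ be the largest integer with $2^{i+1}-1\le m$, so that $2^i>m/4$. Divide the $m$ copies of $U$ into an initial group, possibly empty, followed by groups of sizes $2^i,2^{i-1},\dots,1$. Apply the first inequality of (15) to the initial group with $t=mA$, and to the last group with $t=A$. Apply the second inequality to the other $i$ groups. This gives
$$\omega_A(U^mx)\le4\cdot2^{-3i/4}\omega_{mA}(x)\le12m^{-3/4}\omega_{mA}(x).\qquad\square$$

**Lemma 3.2** *Suppose that $U_0,\dots,U_j$ are good. Let $m\ge M$, $V=V_{j,m}$ and $S=|V|/2$. Then*
$$E_V(x),\ E_V^\circ(x)\le Cm^{-1/6}\omega_S(x)^2,\qquad\|GVx\|\le\frac{C\Lambda}S\,\omega_S(x).\tag{16}$$

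*Proof* Put $m_l=mM^{j-l}$, $L_l=m_lA_l$ and $\gamma_l=m_l^{-1/24}$. By (9) and $M\ge2^{24}$,
$$2\le L_{l+1}/L_l\le5,\qquad S/2\le L_j\le S,\qquad\sum_{l\le j}\gamma_l\le1.$$
Call each of the two occurrences of $U_l^{m_l}$ a segment of level $l$. Segments of level zero contain no leaps.

*One segment.* Consider a segment of level $l\ge1$ that starts at $y$. Its predecessor has a level $l'\in\{l-1,l,l+1\}$ and starts at some point $y'$. By (13), $\omega_{A_{l'}}(y)\le12m_{l'}^{-3/4}\omega_{L_{l'}}(y')$. We deduce that
$$\omega_{A_l}(y)\le60\,m_l^{-3/8}\omega_{L_{l'}}(y').\tag{17}$$
For $l'=l$ this is immediate. For $l'=l-1$, use $\omega_{A_l}\le5M\omega_{A_{l-1}}$ and $m_l\ge M$. For $l'=l+1$, use $\omega_{A_l}\le\omega_{A_{l+1}}$ and $m_{l+1}\ge m_l^{1/2}$.

Let $\Omega=\max\{\omega_{L_{l'}}(y'),\omega_{L_l}(y)\}$. Then (14), (17) and (5) give
$$E_{U_l^{m_l}}(y),\ E^\circ_{U_l^{m_l}}(y)\le\tfrac12\gamma_l^4\Omega^2,\qquad\|U_l^{m_l}y-F^{L_l}y\|\le\gamma_l^2\Omega.\tag{18}$$

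*The error sums.* Consider the running maximum of $\omega_S^{1/2}$ over the endpoints of the segments. By (10), (11) and (18), a segment of level $l$ multiplies it by at most $1+\gamma_l$. Hence $\omega_S\le e^4\omega_S(x)$ at all these endpoints. Summing (18) proves the bound on $E_V$.

Along the reference run, $\omega_S$ does not increase, and (17) follows from (12). This proves the bound on $E_V^\circ$.

*The final residual.* Let $y_l$ be the starting point of the segment of level $l$ in the second half of $V$, and put $\kappa_l=\omega_{L_l}(y_l)/L_l$. Let $\kappa_{j+1}$ be the corresponding quantity for the last segment of the first half. We have just shown that $\kappa_j,\kappa_{j+1}\le2e^4\omega_S(x)/S$.

For $1\le l\le j$, (11), (12) and (18) give
$$\kappa_{l-1}^{1/2}\le\kappa_l^{1/2}+5\gamma_l\max\{\kappa_l,\kappa_{l+1}\}^{1/2}.$$
Thus $\kappa_0\le2e^{14}\omega_S(x)/S$. Since $Vx=F^{L_0}y_0$, (12) gives $\|GVx\|\le\Lambda\kappa_0$. □

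**Lemma 3.3** *There are absolute constants $M$ and $c_0\in(0,1]$ such that every $U_j$ is good whenever $0<\delta\le c_0/\Lambda$.*

*Proof* The word $U_0$ is good because it has no leaps. Suppose that $U_0,\dots,U_j$ are good.

If $U_{j+1}$ ends in a leap, then $h_j\le2\delta S_j$. At the start of this leap, the norm of $G$ is at most $C\Lambda\omega_{S_j}(x)/S_j$. This follows from (16) for the actual run and from (12) for the reference run. Therefore
$$E_{U_{j+1}}(x),\ E^\circ_{U_{j+1}}(x)\le C(M^{-1/6}+\delta^2\Lambda^2)\,\omega_{A_{j+1}}(x)^2.$$
Choose $M$ and $c_0$ so that $C(M^{-1/6}+c_0^2)\le\theta^2$. □

We fix these values of $M$ and $c_0$.

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and take $\delta=c_0/\Lambda$. Then the whole sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a fixed point of $T$. Moreover, for an absolute constant $c_1>0$,*
$$\min_{k\le n}\|x_k-Tx_k\|\le C_b\,\Lambda D\,n^{-1-c_1/\Lambda}\qquad(n\ge1).$$

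*Proof* Let $q\in\operatorname{Fix}(T)$, and let $y_j$ be the starting point of stage $j$. By (10) and (16), the error sum of this stage is at most $C2^{-j/6}\|y_j-q\|^2$. Applying (5) with $z=q$ gives
$$\|y_{j+1}-q\|^2\le(1+C2^{-j/6})\|y_j-q\|^2.$$
Hence $\|y_j-q\|\le C\|x_0-q\|$, and the sum of $h^2\|Gy\|^2$ over all leaps of the infinite run is finite.

*The rate.* By (8), $S_j\ge((3+\delta)M)^j$. Stage $j$ has length $2^{j+1}S_j$, so (16) yields
$$\|Gy_{j+1}\|\le C\Lambda D\,((6+2\delta)M)^{-j}.\tag{19}$$

Let $n_j$ be the number of iterations of (1) in one half of $V_{j,M}$. Since $h_j\le S_j\le M(4M)^j$, Lemma 2.1 gives
$$n_0=M,\qquad n_{j+1}\le M\bigl(3n_j+C_b(j+1)\bigr).$$
Consequently
$$n_j\le C_b(3M)^j,\tag{20}$$
and $y_{j+1}$ is reached within $C_b(6M)^j$ iterations.

Given $n$, use (19) with the largest $j$ for which this last bound is at most $n$. If there is no such $j$, use $\|Gx_0\|\le D$. We obtain the rate with exponent
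$$1+\frac{\log(1+\delta/3)}{\log(6M)}\ge1+\frac{c_1}\Lambda.$$

*Weak convergence.* Let $\{z_k\}$ list the starting points of all unit steps and leaps. By (3), a unit step decreases $\|z_k-q\|^2$ by at least $\|Gz_k\|^2$. By (5), the increases caused by leaps are summable, and so are the terms $\|Gz_k\|^2$ at leaps. Thus $\lim\|z_k-q\|$ exists and $\sum\|Gz_k\|^2<\infty$.

Lemma 2.2(i) now applies to $\{z_k\}$. The remaining iterates lie inside leaps, and those of a leap from $z_k$ are within $\|Gz_k\|$ of $z_k$. So they have the same weak limit. □

**Remark 3.1** The map $x\mapsto x-hGx$ also satisfies (4). Theorem 3.1 therefore holds for an over-relaxed iteration $x_{n+1}=x_n+\frac{s_n}2(Tx_n-x_n)$ with preset positive integers $s_n$. That version stores only the current point.

## 4 A strongly convergent accelerated algorithm

In [2], strong convergence is obtained from CQ projections, and the experiments there show no acceleration. For angle-bounded mappings, anchoring of Halpern type, as in [1], reaches the same limit and keeps the faster rate.

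**Theorem 4.1** *Let $1\le a<\infty$ and $1<b<\infty$. There are sequences $s_n,t_n\in(0,1]$ and $\beta_n\in\{0,b\}$, depending only on $a$ and $b$, with the following property. For every $T\in\mathcal A_a$ with a fixed point, the iteration*
$$d_{n+1}=\tfrac12\bigl((1-t_n)Tx_n+t_nx_0-x_n\bigr)+\beta_nd_n,\qquad x_{n+1}=x_n+s_nd_{n+1},$$
*with $d_0=0$, converges in norm to $P_{\operatorname{Fix}(T)}x_0$. Moreover,*
$$\min_{k\le n}\|x_k-Tx_k\|\le K(a,b)\,D\,n^{-1-c/a}\qquad(n\ge1),$$
*where $c>0$ is absolute.*

*Proof* Take $\Lambda=1300a$ and $\delta=c_0/\Lambda$. Put $\eta_j=4C\Lambda/S_j$, with $C$ from (16), and let $j_0$ be the first index with $\eta_{j_0}\le1$. For $j\ge j_0$ define
$$T_j=(1-\eta_j)T+\eta_jx_0,$$
and let $z_j$ be its fixed point. Condition (2) holds for the identity in place of $G$. It is preserved by nonnegative combinations and by adding constants. Hence $T_j\in\mathcal A_a$.

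Start at $y_{j_0}=x_0$. Obtain $y_{j+1}$ from $y_j$ by running $V_{j,M}$ for the mapping $T_j$. Since $I-T_j$ is $\eta_j$-strongly monotone, Lemma 2.4 and (16) give
$$\eta_j\|y_{j+1}-z_j\|\le\|y_{j+1}-T_jy_{j+1}\|\le\tfrac12\eta_j\|y_j-z_j\|.\tag{21}$$

By Lemma 2.2(ii), $\|z_j-x_0\|\le D$ and $z_j\to q:=P_{\operatorname{Fix}(T)}x_0$. Induction in (21) gives $\|y_j-x_0\|\le3D$. Also
$$\|y_{j+1}-q\|\le\tfrac12\|y_j-q\|+\tfrac32\|z_j-q\|,$$
so $y_j\to q$. By (4), (5) and (16), all iterates between $y_j$ and $y_{j+1}$ lie within a constant multiple of $\|y_j-z_j\|$ of $z_j$. Thus $x_n\to q$.

Finally,
$$\|y_{j+1}-Ty_{j+1}\|\le\|y_{j+1}-T_jy_{j+1}\|+\eta_j\|Ty_{j+1}-x_0\|\le7\eta_jD.$$
The rate follows from $S_j\ge((3+\delta)M)^j$ and (20). □

## 5 Examples and lower bounds

### 5.1 Angle-bounded mappings

**Proposition 5.1** *Let $T$ be nonexpansive.*

1. *If $G$ is the gradient of a convex function, then $T\in\mathcal A_1$.*
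2. *If $G=B^*\Phi B$, where $B$ is bounded and linear and $\Phi$ is $\mu$-strongly monotone and $L$-Lipschitz, then (2) holds with $a=L/(2\mu)$.*
3. *If $T=T_m\cdots T_1$, where each $T_i\in\mathcal A_a$ is firmly nonexpansive, then $T\in\mathcal A_{2a+m}$.*

*Proof* For part 1, cyclic monotonicity gives
$$\langle Gx-Gz,z-y\rangle-\Delta(x,y)=\langle Gx,z-x\rangle+\langle Gz,y-z\rangle+\langle Gy,x-y\rangle\le0.$$

For part 2, the left side of (2) is at most
$$L\|Bx-Bz\|\,\|Bz-By\|\le\frac L{2\mu}[\Delta(x,z)+\Delta(z,y)].$$

For part 3, put $x^i=T_i\cdots T_1x$ and $e_i(x)=x^{i-1}-x^i$. Define
$$\Delta^i(x,y)=\langle e_i(x)-e_i(y),x^{i-1}-y^{i-1}\rangle.$$
Firm nonexpansiveness gives $\|e_i(x)-e_i(y)\|^2\le\Delta^i(x,y)$, and hence
$$\sum_i\Delta^i(x,y)\le\|x-y\|^2-\|Tx-Ty\|^2\le4\Delta(x,y).$$
Since $2G=\sum_ie_i$, twice the left side of (2) equals
$$\sum_i\langle e_i(x)-e_i(z),z^{i-1}-y^{i-1}\rangle+\sum_{j<i}\langle e_i(x)-e_i(z),e_j(z)-e_j(y)\rangle.$$
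This is at most $(a+m/2)\sum_i[\Delta^i(x,y)+\Delta^i(y,z)+\Delta^i(z,x)]$, which proves the claim. □

Part 1 covers projections, proximal mappings and their convex combinations. So the test mapping $P_0(\frac1m\sum_iP_i)$ of [2, Problem 5.1] lies in $\mathcal A_4$. For any composition of $m$ proximal mappings that has a fixed point, Theorems 3.1 and 4.1 give the rate $O(n^{-1-c/(m+2)})$.

### 5.2 Linear examples

The next two bounds use standard facts about polynomials. The second is a Markov-type estimate at a corner; compare [8, 9].

**Proposition 5.2** *Fix any parameters in (1) and any $n\ge1$.*

1. *There are a rotation $T$ of the plane and a point $x_0$ with $D=1$ such that $\min_{k\le n}\|x_k-Tx_k\|\ge2/\sqrt{e(n+1)}$.*
2. *For $1\le a<\infty$, there are a linear $T\in\mathcal A_a$ and a point $x_0$ with $D\le1$ such that $\min_{k\le n}\|x_k-Tx_k\|\ge e^{-2}(2n+2)^{-1-1/(2a)}$.*

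*Proof* If $G$ is linear, then $x_k=\varphi_k(G)x_0$, where $\varphi_0=1$, $\varphi_1(z)=1-s_0(1+\beta_0)z$ and
$$\varphi_{k+1}=(1+q_k-s_kz)\varphi_k-q_k\varphi_{k-1},\qquad q_k=s_k\beta_k/s_{k-1}\ge0.$$
Up to a constant factor, $\varphi_k$ is the characteristic polynomial of a real symmetric tridiagonal matrix. Also $\varphi_k(0)=1$. Hence $\varphi_k(z)=\prod_{i=1}^k(1-t_iz)$ with real $t_i$.

*Part 1.* On $\mathbb C=\mathbb R^2$, let $G$ be multiplication by a number $z$ with $\operatorname{Re}z=|z|^2=1/(n+1)$. Then $T$ is a rotation, and $|1-tz|^2\ge1-|z|^2$ for all real $t$. With $x_0=1$, every residual up to time $n$ is at least $2|z|(1-|z|^2)^{n/2}$.

*Part 2.* Let $\phi=\arccos(1/(2a))$ and $p=2-2\phi/\pi$. Then $p\le1+1/(2a)$. Consider the lens
$$K=\{z:|\arg(z/(1-z))|\le\phi\}\cup\{0,1\}.$$
Its points satisfy $\operatorname{Re}z\ge|z|^2$ and $\operatorname{Re}z\ge|z|/(2a)$.

Let $Q(z)=z\varphi(z)$, where $\deg\varphi\le n$ and $\varphi(0)=1$. The function $w=(z/(z-1))^{1/p}$ maps the exterior of $K$ onto the right half-plane and sends $\infty$ to $1$. By the maximum principle,
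$$|Q(z)|\le\Bigl|\frac{1+w}{1-w}\Bigr|^{n+1}\max_K|Q|\qquad(z\notin K).$$
On the circle $|z|=r:=\frac12(2n+2)^{-p}$, the points outside $K$ have $|w|\le1/(2n+2)$. So $|Q|\le e^2\max_K|Q|$ on the whole circle. Since $Q'(0)=1$, Cauchy's estimate gives $\max_K|Q|\ge e^{-2}r$.

The integral $\int|z\varphi|^2d\nu$ is convex in $\varphi$. It is also affine and continuous in $\nu$ on the weak* compact set of probability measures on $K$. By the minimax theorem, some such $\nu$ satisfies $\int|z\varphi|^2d\nu\ge e^{-4}r^2$ for all these $\varphi$.

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $G$ be multiplication by $z$, and let $x_0=1$. The two inequalities satisfied on $K$ show that $T\in\mathcal A_a$, and the claim follows. □

### 5.3 A nonlinear example for parameters at most one

**Theorem 5.1** *There are absolute constants $c_2>0$ and $N_0$ with the following property. For every $N\ge N_0$ and all sequences $s_n\in(0,2)$ and $\beta_n\in[0,1]$, there is a mapping $T\in\mathcal A_1$ on $\mathbb R^4$ such that, for $x_0=0$, we have $D\le2$ and*
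$$\min_{n\le N}\|x_n-Tx_n\|\ge\frac{c_2}{N\log N}.$$

The idea is that fast progress requires a period of weak damping. We use one coordinate as a clock, which starts an unstable oscillation during that period. The oscillation then throws another coordinate too far for it to return by time $N$.

*Proof* Let $N$ be large. Put $\Sigma=1000\log N$ and $\varepsilon=1/(20N\Sigma)$. Write $\pi_{i,l}=\beta_{i+1}\cdots\beta_l$, with $\pi_{i,i}=1$. Then
$$x_n=-\sum_{i<n}c_{i,n}Gx_i,\qquad c_{i,n}=\sum_{l=i}^{n-1}s_l\pi_{i,l},\tag{22}$$
except that $c_{0,n}$ has the additional factor $1+\beta_0$. The numbers $\tau_n=\sum_{i<n}c_{i,n}$ increase with $n$, and $\tau_N\le2N(N+1)$.

For $r>0$, let $\chi_r$ be a convex function on $\mathbb R$ with $\chi_r'(u)=\min\{\max\{u,0\},r\}$.

*Step 1: the first period of weak damping.* Call an integer interval $[i,k]\subset[0,N-1]$ *heavy* if $\pi_{i,k}\ge1/2$ and $\sum_{n=i}^ks_n\ge\Sigma$. Choose a heavy interval $[i,k]$ with the least $k$. If there is none, set $k=N-1$.

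For fixed $j$ and $q\ge0$, the indices $l\in[j,k]$ with $2^{-q-1}<\pi_{j,l}\le2^{-q}$ form an interval. By the minimality of $k$, their step sizes sum to at most $\Sigma+2$. Summing over $q$ and $j$ gives
$$\tau_{k+1}\le2(N+1)(\Sigma+2),\qquad\text{so}\qquad\varepsilon\tau_{k+1}\le0.4.\tag{23}$$

If there is no heavy interval, let $G$ be the gradient of $\frac1{10}\chi_{10\varepsilon}(1-t)$, where $t$ is the first coordinate. Then $D=1$, and (23) gives $\|Gx_n\|=\varepsilon$ for all $n\le N$. So we may assume that $[i,k]$ exists.

Let $i'$ be the first index of $[i,k]$ with $s_{i'}\ge1/N$, and put $i_0=i'+1$. Let $k'$ be the last index with $\sum_{n=k'}^ks_n\ge1$. Then
$$\sum_{n=i_0}^{k'-1}s_n\ge\Sigma-6.\tag{24}$$

*Step 2: an unstable oscillation.* Put $\zeta=(1+\mathrm i)/5\in\mathbb C$. Let $u_n$, $n\ge i_0$, be the iterates of (1) for the operator $u\mapsto\zeta u$, started at time $i_0$ with $u_{i_0}=1$ and $d_{i_0}=0$.

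For $i_0\le n\le k$, put $m_n=1/\pi_{i_0,n}\in[1,2]$ and $v_{n+1}=m_nd_{n+1}$, with $v_{i_0}=0$. Then
$$v_{n+1}=v_n-\zeta m_nu_n,\qquad u_{n+1}=u_n+(s_n/m_n)v_{n+1}.$$
The Wronskian $J_n=\operatorname{Im}(u_n\bar v_n)$ satisfies $J_{i_0}=0$ and $J_{n+1}=J_n+m_n|u_n|^2/5$. For $i_0\le n<k$,
$$\frac{s_n}{m_n}J_{n+1}=\operatorname{Im}(u_n\bar u_{n+1})\le\frac{|u_n|^2+|u_{n+1}|^2}2\le\frac52(J_{n+2}-J_n).$$
Therefore $Y_n=J_n+J_{n+1}$ satisfies
$$Y_{n+1}\ge(1+s_n/10)Y_n\ge e^{s_n/20}Y_n.$$
We have $Y_{i_0}=1/5$ and $Y_{k'}\le\frac45\sum_{n=i_0}^{k'}|u_n|^2$. By (24), $\max_{i_0\le n\le k'}|1-u_n|\ge N^{20}$ for large $N$.

It follows that some $r\in(i_0,k']$ satisfies
$$|1-u_r|\ge N^{19},\qquad|1-u_r|\ge(1+1/N)\max_{i_0\le n<r}|1-u_n|.\tag{25}$$
Indeed, otherwise the running maximum would stay below $(1+1/N)^NN^{19}<N^{20}$.

*Step 3: the mapping.* Define
$$t_*=\varepsilon\tau_{i'},\quad\kappa=\frac\varepsilon{2N},\quad R=\frac{N^4}{1+1/N},\quad\eta=\frac{10|\zeta|N^4}{\kappa|1-u_r|},\quad w_*=\frac{\kappa\eta}{10\zeta}.$$
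For large $N$ we have $\kappa\ge N^{-3}$, so (25) gives $\eta N^4\le\kappa$. Also $|w_*(1-u_r)|=N^4$ and $|w_*|\le1$.

Write points of $\mathbb R^4$ as $(t,w,\xi)\in\mathbb R\times\mathbb C\times\mathbb R$. Let $Z=\{(w,\xi):|w|\le R+\xi\}$, and put
$$f=\tfrac1{10}\Bigl[\chi_{10\varepsilon}(1-t)+\chi_\kappa(t-t_*-\eta\operatorname{Re}w)+\operatorname{dist}^2((w,\xi),Z)+\chi_1(\xi)\Bigr],$$
$$G(t,w,\xi)=\nabla f(t,w,\xi)+(0,\zeta w,0).$$

The function $f$ is convex and $\nabla f$ is $0.6$-Lipschitz, so $\nabla f$ is $(1/0.6)$-cocoercive [4]. The linear term is $(1/0.4)$-cocoercive. Hence $G$ is 1-cocoercive, and $T=I-2G$ is nonexpansive. Both summands satisfy (2) with $a=1$, by parts 1 and 2 of Proposition 5.1. Thus $T\in\mathcal A_1$. Direct substitution gives $G(1-\kappa,w_*,0)=0$, so $D\le2$.

*Step 4: times $n\le k+1$.* When $t\le1/2$, the first component of $-G$ lies in $[0.9\varepsilon,\varepsilon]$. By (22), (23) and induction, $t_n$ increases and stays at most $0.4$ up to time $k+1$. So $\|Gx_n\|\ge0.9\varepsilon$ at these times.

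*Step 5: times $k<n\le N$.* For $n\le i'$, only the first term of $f$ contributes to $Gx_n$. At time $i_0$, the $w$- and $\xi$-components of both the iterate and the direction therefore vanish. Moreover,
$$t_n-t_*\ge\varepsilon s_{i'}\ge2\kappa\qquad(i_0\le n\le k+1).$$
At these times, as long as $|w_n|\le R$ and $\xi_n=0$, the last two components of $Gx_n$ are $(\zeta(w_n-w_*),0)$. Induction and (25) now give
$$w_n=w_*(1-u_n),\qquad\xi_n=0\qquad(i_0\le n\le r).$$

For $\xi\ge-R$, the squared distance to $Z$ equals $\frac12\max\{|w|-R-\xi,0\}^2$. So the last component of $-Gx_r$ is $(N^4-R)/10\ge N^3/20$. At every point the last component of $-G$ is at least $-1/10$, because the distance to $Z$ is nonincreasing in $\xi$.

For $n>k$ we have $c_{r,n}\ge\frac12\sum_{l=k'}^ks_l\ge\frac12$. Hence (22) yields
$$\xi_n\ge\frac{N^3}{40}-\frac{\tau_N}{10}\ge1\qquad(k<n\le N).$$
If $(w_n,\xi_n)\in Z$, the last component of $Gx_n$ equals $1/10$. Otherwise $|w_n|>1$, and the $w$-component of $Gx_n$ has inner product at least $|w_n|/5-\kappa\eta/10\ge1/10$ with $w_n/|w_n|$.

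Thus $\|Gx_n\|\ge0.9\varepsilon$ for every $n\le N$. □

*Proof of Theorem 1.1* For $\beta_n=0$ and $s_n=1$, (3) gives $(n+1)\|Gx_n\|^2\le D^2$. With Proposition 5.2(1), this proves part 1.

For the same parameters and $T\in\mathcal A_a$, Lemma 2.4 gives $\|Gx_n\|\le1300aD/n$. Since $\mathcal A_1\subset\mathcal A_a$, Theorem 5.1 then proves part 2.

Part 3 follows from Lemma 2.4, Theorem 3.1 and Proposition 5.2(2). □

## 6 Concluding remarks

On the classes $\mathcal A_a$, preset conjugate gradient parameters in $[0,b]$ improve the exponent of the Mann algorithm exactly when $a<\infty$ and $b>1$. The gain is then of order $1/a$. The proof of Proposition 5.2(2) applies to every method whose iterates lie in $x_0$ plus the span of the earlier residuals. Additional memory therefore cannot improve this order.

The constant $c$ produced by our proof is very small, and we make no claim of practical efficiency. The exact value of $p(a,b)$ for $a<\infty$ and $b>1$ remains undetermined. Theorem 5.1 concerns preset parameters, so it does not cover rules that compute $\beta_n$ or $s_n$ from the iterates.

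## References

1. Sakurai, K, Iiduka, H: Acceleration of the Halpern algorithm to search for a fixed point of a nonexpansive mapping. Fixed Point Theory Appl. **2014**, 202 (2014)
2. Dong, QL, Yuan, HB: Accelerated Mann and CQ algorithms for finding a fixed point of a nonexpansive mapping. Fixed Point Theory Appl. **2015**, 125 (2015)
3. Brézis, H, Browder, FE: Nonlinear integral equations and systems of Hammerstein type. Adv. Math. **18**, 115-147 (1975)
4. Baillon, JB, Haddad, G: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Isr. J. Math. **26**, 137-150 (1977)
5. Baillon, JB, Combettes, PL, Cominetti, R: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. **262**, 400-408 (2012)
6. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
7. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of ICML (2022)
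8. Nevanlinna, O: Convergence of Iterations for Linear Equations. Birkhäuser, Basel (1993)
9. Chen, C, Epperly, ENW, Mahoney, MW, Meyer, RA, Urschel, J: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
10. Azizian, W, Scieur, D, Mitliagkas, I, Lacoste-Julien, S, Gidel, G: Accelerating smooth games by manipulating spectral shapes. In: Proceedings of AISTATS (2020)
11. Bollapragada, R, Scieur, D, d'Aspremont, A: Nonlinear acceleration of momentum and primal-dual algorithms. arXiv:1810.04539
12. Altschuler, JM, Parrilo, PA: Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. Math. Program. (2024)
13. Grimmer, B, Shu, K, Wang, AL: Accelerated gradient descent via long steps. arXiv:2309.09961 (2023)
14. Bok, J, Altschuler, JM: Accelerating proximal gradient descent via silver stepsizes. In: Proceedings of COLT (2025)
15. Gear, CW, Kevrekidis, IG: Telescopic projective methods for parabolic differential equations. J. Comput. Phys. **187**, 95-109 (2003)
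16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
17. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
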